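\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=.75in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{result}{Result}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Inference on the least-squares risk minimizer over a kernel ball:\\ minimax width and distribution-free confidence bands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Honest confidence bands for a regression function rest on a smoothness bound that cannot be verified from data. One way to do without it is to take as estimand the minimizer of the least-squares risk over a ball in a reproducing kernel Hilbert space, whether or not the ball contains the regression function. We determine the cost of inference on this estimand when the outcome and the kernel are bounded. For every such kernel, every known covariate distribution and every continuous linear functional, we find the minimax length of a confidence interval up to constant factors. It is the classical modulus of continuity plus a second modulus, which reflects uncertainty about the Lagrange multiplier. We also construct simultaneous bands that do not use the covariate distribution and are valid in finite samples under every distribution obeying the bounds. For a periodic Sobolev ball of order $s>d/2$ in dimension $d$, and a covariate density bounded above and away from zero, these bands attain the minimax width $n^{-(2s-d)/(4s+d)}$. This is polynomially larger than the width available under correct specification, and polynomially smaller than the worst-case width of any honest band containing the empirical risk minimizer. In the same setting, no nonzero continuous linear functional has honest intervals of worst-case length $O(n^{-1/2})$.
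\end{abstract}

\section{Introduction}

Many unknown functions of scientific interest minimize a population risk. Hudson, Carone and Shojaie (2021) used this representation to build a restricted score test, and inverted the test to obtain confidence bands. To keep the bands finite, they search over a ball of radius $\zeta^{1/2}$ in a reproducing kernel Hilbert space (RKHS). Their coverage guarantee requires this ball to contain the unconstrained risk minimizer. They point to this requirement as a limitation, and in practice they estimate $\zeta$ by a plug-in rule that comes with no guarantee. The difficulty is not particular to their method, since honest intervals for the value of a function cannot adapt to its smoothness (Low, 1997).

The risk representation itself suggests a remedy. The minimizer of the risk \emph{over the ball} exists under every distribution. It equals the regression function when the smoothness bound is correct, and is otherwise its best approximation of the prescribed smoothness. Estimands of this type are the basis of assumption-lean inference in finite dimensions (White, 1980; Buja et al., 2019; Vansteelandt and Dukes, 2022). In linear regression, giving up the model changes the variance formula and leaves the rate alone. It is natural to ask whether bands for the constrained minimizer can be valid with no assumption on the regression function, and how wide they must then be.

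We answer these questions for least squares with a bounded outcome and a bounded kernel. When the ball is known to contain the regression function, the optimal length of an interval is given by a modulus of continuity (Donoho, 1994; Armstrong and Koles\'ar, 2018). Theorem~1 is the counterpart of this fact without the model. For any known covariate distribution and any single functional, the optimal length is, up to constants, the sum of that modulus and an explicit second one. The second modulus is harmless if the covariance operator has a bounded number of eigenvalues in each dyadic interval. Otherwise it rules out root-$n$ honest intervals for every nonzero functional. Theorem~2 gives a band that is valid in finite samples without knowledge of the covariate distribution.

For the second-order Sobolev ball used by Hudson et al.\ (2021), with a covariate density bounded above and away from zero, our results give the following worst-case widths.
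\begin{center}
\begin{tabular}{ll}
\hline
Coverage required only if the ball contains the regression function & at most of order $(\log n/n)^{3/8}$\\
Coverage required always, best possible band & exactly of order $n^{-1/3}$\\
Coverage required always, band containing the empirical minimizer & at least of order $n^{-3/10}$\\
\hline
\end{tabular}
\end{center}

The closest earlier work is of three kinds. First, Park, Balakrishnan and Wasserman (2023) and Takatsu and Kuchibhotla (2025) give confidence sets for risk minimizers under misspecification. Their size is controlled through a divergence or through the curvature of the risk, which here means in $L_2$. The usual $L_2$ diameter translates into a width of $n^{-3/10}$ in the example above. Second, Fang and Guntuboyina (2019) study the Euclidean risk of constrained least squares under misspecification, and Hable (2012) obtains limit theory for kernel estimators with a fixed penalty. Third, the literature on misspecified kernel regression (e.g., Zhang et al., 2023; Maran and Szepesv\'ari, 2026) targets the regression function itself, under a source condition or a bound on the approximation error. We are not aware of an earlier determination of the minimax width for the constrained minimizer. Our arguments borrow from the theory of signal detection and quadratic functionals (Bickel and Ritov, 1988; Ingster and Suslina, 2003), and from that of averaged stochastic approximation (Polyak and Juditsky, 1992; Jain et al., 2017).

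Section~2 sets up the problem. Section~3 characterizes the minimax width, and Section~4 constructs the distribution-free band. Section~5 applies the results to two working examples, and Section~6 discusses what remains open. All proofs are in the Supplementary Material.

\section{Overview of the framework}

\subsection{Preliminaries}

Let $\mathcal S$ be a separable Hilbert space with unit ball $\Theta$. We observe $n\ge4$ independent copies of $Z=(\Phi,Y)$, where $\Phi\in\mathcal S$ is a feature vector and $Y$ is real. The model $\mathcal M$ consists of \emph{all} distributions under which $\|\Phi\|\le1$ and $|Y|\le2$. The estimand $\theta_P$ is the element of least norm among the minimizers over $\Theta$ of
\[
R_P(\theta):=\tfrac12E_P\{Y-\ip{\theta}{\Phi}\}^2 .
\]
We call $P$ \emph{well specified} if $E_P(Y\mid\Phi)=\ip{u}{\Phi}$ for some $u\in\Theta$. We write $Q$ for the law of $\Phi$, and $\mathcal M(Q)$ for the members of $\mathcal M$ with this marginal. Set $\Sigma:=E(\Phi\otimes\Phi)$ and $b:=E(Y\Phi)$. The positive eigenvalues of $\Sigma$ are $\kappa_1\ge\kappa_2\ge\cdots$, with orthonormal eigenvectors $e_j$, and $v_j:=\ip{v}{e_j}$.

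A set $\Psi\subset\mathcal S$ specifies the functionals $\ip{\psi}{\theta_P}$ of interest, and $\|v\|_\Psi:=\sup_{\psi\in\Psi}|\ip{\psi}{v}|$. Unless we say otherwise, $\Psi$ has $m<\infty$ elements. A \emph{band} is a family of random intervals indexed by $\Psi$, and its \emph{width} is the supremum of their lengths. Fix $\alpha\in(0,1/4]$. A band is \emph{honest} over a model if, under each of its members, all the intervals cover simultaneously with probability at least $1-\alpha$. The \emph{minimax width} $W_n(Q,\Psi)$ is the infimum of all $w$ for which some band is honest over $\mathcal M(Q)$ and has width at most $w$ with probability at least $1-\alpha$ under each $P\in\mathcal M(Q)$.

\subsection{Working examples}

The first example is nonparametric mean regression of $Y$ on $X$ over the ball of radius $\zeta^{1/2}$ in the RKHS with kernel $K$. Suppose that $|Y|\le2B$ and $\zeta K(x,x)\le B^2$ for a known $B$. Using the feature $\zeta^{1/2}K(X,\cdot)/B$ and the outcome $Y/B$ puts the problem in the above form, so our numerical bounds are only a choice of scale. After this normalization we write $K_x$ for the feature of $x$. Taking $\psi=K_x$ gives the evaluation of $\theta_P$ at $x$.

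The second example is partially additive mean regression with an adjustment vector $W$. As in Robinson (1988) and Hudson et al.\ (2021), the nuisance component is removed by centering. The feature is $K_X-E(K_X\mid W)$ and the outcome is $Y-E(Y\mid W)$. Both involve unknown nuisance functions.

\subsection{General inferential strategy}

For $\lambda>0$, define the penalized minimizer and its roughness by
\[
\theta_\lambda:=(\Sigma+\lambda)^{-1}b,\qquad J(\lambda):=\|\theta_\lambda\|^2 .
\]
The Lagrange multiplier of the constraint is $\lambda_P:=\inf\{\lambda>0:J(\lambda)\le1\}$, and $\theta_P=\lim_{\lambda\downarrow\lambda_P}\theta_\lambda$. The G\^ateaux derivative of the risk at $\theta_P$ is
\[
\dot R_{P,\theta_P}(h)=\ip{\Sigma\theta_P-b}{h}=-\lambda_P\ip{\theta_P}{h}.
\]
The restricted score test checks whether this derivative vanishes, which it does only if $\lambda_P=0$. In general, $\lambda_P$ is a scalar nuisance parameter in the score equation. When it is positive, it solves $J(\lambda)=1$.

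Now $J(\lambda)$ is a quadratic functional of the regression function. An oscillation too faint to be detected can use up a sizable part of the roughness budget. This raises $\lambda_P$ and shrinks the visible features of $\theta_P$. Our lower bound measures this effect. Our procedures match it by estimating $J(\lambda)$ from independent subsamples and choosing a multiplier near the upper end of the plausible range.

\section{Minimax width of confidence bands}

\subsection{Characterization by two moduli}

The first modulus is
\[
\omega(\epsilon):=\sup\{\|v\|_\Psi:\|v\|^2+\epsilon^{-2}\ip{v}{\Sigma v}\le1\}=\epsilon\max_{\psi\in\Psi}\|(\Sigma+\epsilon^2)^{-1/2}\psi\| .
\]
It agrees, up to a constant factor, with the modulus of Donoho (1994). For the second, let
\[
B_\lambda:=\lambda(\Sigma+\lambda)^{-1},\qquad a(\lambda):=\Big\{\sum_j\frac{\kappa_j^2}{(\kappa_j+\lambda)^4}\Big\}^{1/2},\qquad\tau_n(\lambda):=\frac{a(\lambda)}{n},
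\]
and define
\begin{equation}\label{Delta}
\Delta_n:=\sup\big\{\|B_\lambda u\|_\Psi:\ \lambda>0,\ \|u\|=1,\ \ip{u}{B_\lambda u}\le\tau_n(\lambda)\big\}.
\end{equation}
Penalizing at level $\lambda$ moves a boundary point $u$ by $B_\lambda u$ and frees roughness of order $\ip{u}{B_\lambda u}$. The quantity $\tau_n(\lambda)$ is the roughness that an undetectable signal can absorb at that level. Thus $\Delta_n$ is the largest displacement that such a signal can cause.

We assume in this section that $\Sigma$ is injective. This can be arranged by replacing $\mathcal S$ with the closure of the range of $\Sigma$.

\begin{theorem}
There are a universal constant $c>0$ and a constant $C$ depending only on $\alpha$ such that, for every $Q$, every $\Psi$ with $m$ elements and every $n\ge4$,
\[
c\big\{\omega(n^{-1/2})+\Delta_n\big\}\ \le\ W_n(Q,\Psi)\ \le\ C\Big\{\omega\Big(\sqrt{\log(2m)/n}\Big)+\Delta_n\Big\}.
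\]
The lower bound remains true if the width is required to be small only at well-specified distributions. If both coverage and width are required only at well-specified distributions, the same inequalities hold with $\Delta_n$ deleted.
\end{theorem}

For one functional, the two sides agree up to constants, with no condition on the eigenvalues or eigenfunctions. For $m$ functionals, they differ by a factor of order at most $\{\log(2m)\}^{1/2}$, and this factor does not affect $\Delta_n$. The second assertion shows that an honest band must pay for $\Delta_n$ at some distribution for which the smoothness bound is in fact correct.

\subsection{When misspecification is free}

Let $\Lambda:=\sup_{\lambda>0}\#\{j:\lambda\le\kappa_j<2\lambda\}$.

\begin{corollary}
Fix $Q$ and let $\Psi=\{\psi\}$ with $\psi\ne0$.
\begin{enumerate}
\item[(a)] If $\Lambda<\infty$, then $W_n(Q,\Psi)$ is of order $\omega(n^{-1/2})$, as in the well-specified model.
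\item[(b)] If $\Lambda=\infty$, then $\limsup_n n^{1/2}W_n(Q,\Psi)=\infty$.
\end{enumerate}
\end{corollary}

Case (a) covers finite-dimensional spaces and geometrically decaying eigenvalues. Case (b) covers every polynomial rate of decay. It applies even to functionals as smooth as $\ip{e_1}{\theta_P}$, which has root-$n$ intervals in the well-specified model.

\section{Distribution-free confidence bands}

\subsection{Estimation of the penalized minimizer}

When $\Sigma$ is unknown, we need an estimator of $\theta_\lambda$ whose bias is small enough for it to be used inside a quadratic functional. We obtain one by solving the penalized score equation recursively. Given $k$ observations and $0<\lambda\le3$, set $\vartheta_0:=0$ and
\[
\vartheta_i:=\vartheta_{i-1}+\tfrac14\big\{(Y_i-\ip{\vartheta_{i-1}}{\Phi_i})\Phi_i-\lambda\vartheta_{i-1}\big\},\qquad\bar\theta_\lambda:=\frac1k\sum_{i=1}^k\vartheta_i .
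\]
The next lemma is a penalized version of a covariance bound of Jain et al.\ (2017).

\begin{lemma}
For every $P\in\mathcal M$, we have $E\bar\theta_\lambda=(I-H_\lambda)\theta_\lambda$, where $H_\lambda$ is a function of $\Sigma$ with $0\preceq H_\lambda\preceq I$ and $H_\lambda\preceq4k^{-1}(\Sigma+\lambda)^{-1}$. Moreover,
\[
\cov(\bar\theta_\lambda)\preceq k^{-1}\{16+4J(\lambda)\}\,\Sigma(\Sigma+\lambda)^{-2}.
\]
\end{lemma}

\subsection{Construction of the band}

Let $\ell:=\log(2mn)$, and let $A_0$, $\beta$ and $A$ be constants depending only on $\alpha$. Form four disjoint subsamples of size $k:=\lfloor n/4\rfloor$.
\begin{enumerate}
\item From the first subsample, compute the average $\widehat\Sigma$ of the operators $\Phi_i\otimes\Phi_i$, and let $\widehat D(\lambda):=\tr\{\widehat\Sigma(\widehat\Sigma+\lambda)^{-1}\}$. Let $\lambda_0$ be the smallest $\lambda\in\{2^jA_0\ell/n:j=0,1,\ldots\}$ with $n\lambda\ge2\{1+\widehat D(\lambda)\}^{1/2}$. Set
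\[
\widehat w:=A\lambda_0^{1/2}\max_{\psi\in\Psi}\|(\widehat\Sigma+\lambda_0)^{-1/2}\psi\|.
\]
If $\beta\lambda_0>1/2$, report $[-\widehat w,\widehat w]$ for every $\psi$ and stop.
\item Let $\widehat J(\lambda)$ be the inner product of the two versions of $\bar\theta_\lambda$ computed from the second and third subsamples. With Leb denoting Lebesgue measure, set
\[
\widehat\lambda:=\lambda_0+\mathrm{Leb}\{\lambda\in[\lambda_0,3]:\widehat J(\lambda)+\beta\lambda_0/\lambda\ge1\}.
\]
\item Form $p:=\lceil8\log(4m/\alpha)\rceil$ blocks of size $\lfloor k/p\rfloor$ from the fourth subsample, and compute $\bar\theta_{\widehat\lambda}$ on each. For each $\psi$, report the median of the $p$ values $\ip{\psi}{\bar\theta_{\widehat\lambda}}$, plus or minus $\widehat w$.
\end{enumerate}
The term $\beta\lambda_0/\lambda$ is the derivative of a logarithmic barrier, as in interior point methods (Nesterov and Nemirovskii, 1994). It keeps the multiplier above the range in which $\widehat J$ is unreliable. Defining $\widehat\lambda$ through a measure allows us to use only pointwise error bounds for $\widehat J$.

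Let $D(\lambda):=\tr\{\Sigma(\Sigma+\lambda)^{-1}\}$ be the effective dimension, and let $\rho_n>0$ solve
\[
n\rho_n^2=\ell+D(\rho_n^2)^{1/2}.
\]
The square root makes $\rho_n$ a detection radius. The usual estimation radius has $D$ in place of $D^{1/2}$.

\begin{theorem}
The constants can be chosen so that, for every $n\ge4$ and every $\Psi$ with $m$ elements, the band above is honest over $\mathcal M$. Under every $P\in\mathcal M$, its width is at most $C\omega(\rho_n)$ with probability at least $1-\alpha$, where $C$ depends only on $\alpha$.
\end{theorem}

Since $|\ip{\psi-\psi'}{\theta_P}|\le\|\psi-\psi'\|$, a band on a finite $\epsilon$-net of an infinite set $\Psi$ extends to all of $\Psi$ when each interval is enlarged by $\epsilon$ on both sides. Also, coverage holds for every radius. In the first working example, $\zeta$ may therefore be chosen by any rule applied to an independent subsample, including the plug-in rule of Hudson et al.\ (2021). The band then covers the minimizer over the selected ball.

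\section{Application to the working examples}

\subsection{Example 1: nonparametric mean regression}

By the \emph{Sobolev setting} we mean the following. The space $\mathcal S$ is the periodic Sobolev space of order $s>d/2$ on $[0,1]^d$, or its subspace of functions with integral zero. It carries any equivalent Hilbert norm for which $\|K_x\|\le1$. The feature is $\Phi=K_X$, where $X$ has a density bounded above and away from zero. The class of Hudson et al.\ (2021), before truncation of the basis, corresponds to $s=2$ and $d=1$.

\begin{theorem}
In the Sobolev setting, the following statements hold as $n\to\infty$.
\begin{enumerate}
\item[(a)] The minimax widths for $\theta_P(x_0)$ at a given point, and for the whole function $\theta_P$, are both of order
\[
n^{-(2s-d)/(4s+d)}.
\]
This order is attained by the band of Theorem~2 on a grid of polynomial size. In the well-specified model, the minimax width for the whole function is $O\{(\log n/n)^{(2s-d)/(4s)}\}$.
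\item[(b)] For every $\psi\neq0$, $W_n(Q,\{\psi\})$ is at least of order $n^{-4s/(8s+d)}$. It is exactly of this order if $\psi$ lies in the range of $\Sigma$.
\end{enumerate}
\end{theorem}

A simpler repair of the restricted score test would reject $\theta$ only when the empirical risk has a sufficiently negative derivative along some direction pointing into $\Theta$. Whatever directions and norm are used, such a test never rejects the empirical risk minimizer $\theta_n$ over $\Theta$. The next result shows that this prevents optimality. It is an instance of the conflict between global and pointwise accuracy studied by Cai, Low and Zhao (2007).

\begin{theorem}
In the Sobolev setting, for every $x_0$ there are $c>0$ and well-specified distributions $P^{(n)}\in\mathcal M(Q)$ under which
\[
|\theta_n(x_0)-\theta_{P^{(n)}}(x_0)|\ge c\,n^{-(2s-d)/(4s+2d)}
\]
with probability tending to one. Hence an honest band that always contains $\theta_n$ has at least this width with probability at least $1-\alpha-o(1)$.
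\end{theorem}

\subsection{Example 2: partially additive mean regression}

Here $\Phi$ and $Y$ denote the centered feature and outcome, so both have conditional mean zero given $W$. Suppose that the two conditional means used for centering are estimated on an independent sample, on which we condition. We then have access to $\widetilde\Phi=\Phi+\delta(W)$ and $\widetilde Y=Y+\delta_Y(W)$, where $\delta$ and $\delta_Y$ are the estimation errors. Assume that, after a common rescaling, the laws of $(\Phi,Y)$ and $(\widetilde\Phi,\widetilde Y)$ lie in $\mathcal M$. A tilde marks quantities associated with the latter.

\begin{result}
Suppose that $E\ip{v}{\delta}^2\le\epsilon_1^2\ip{v}{(\widetilde\Sigma+\widetilde\rho_n^{\,2})v}$ for all $v$, that $E\{\delta_Y-\ip{\theta_P}{\delta}\}^2\le\epsilon_2^2$, and that $\epsilon_1\epsilon_2\le\widetilde\rho_n$. Apply the band of Theorem~2 to $(\widetilde\Phi,\widetilde Y)$, with a larger constant $A$ depending only on $\alpha$. With probability at least $1-\alpha$, it covers $\theta_P$ on $\Psi$ and has width at most $C\widetilde\omega(\widetilde\rho_n)$.
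\end{result}

Neither additivity nor smoothness of the true conditional mean is assumed. If $\mathcal S$ is a Sobolev space as above, $\ip{v}{\widetilde\Sigma v}$ is equivalent to the squared $L_2$ norm, and $m$ is polynomial in $n$, then $\widetilde\rho_n$ is of order $n^{-2s/(4s+d)}$. The product of the nuisance errors may then vanish more slowly than $n^{-1/2}$. We claim no optimality for this condition.

\section{Discussion}

For bounded least-squares problems, the smoothness assumption behind a confidence band can be dropped if the estimand is taken to be the constrained risk minimizer. The cost of doing so is $\Delta_n$. For Sobolev balls, it changes the rate for point evaluations and for the smoothest functionals alike.

Our results have limits. The bands cover the regression function itself only when it lies in the ball, and otherwise the estimand depends on the radius and on the covariate distribution. The constants are conservative, so the procedure establishes what is attainable and is not tuned for practice. The upper bound in Theorem~1 uses $Q$. The bound in Theorem~2 does not, but it can exceed the minimax width, for instance for very smooth functionals. We do not know whether the rate in Theorem~1 can always be attained when $Q$ is unknown. Other losses, and constraint sets other than Hilbert balls, also remain to be studied.

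\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Armstrong, T. B. and Koles\'ar, M. (2018). Optimal inference in a class of regression models. \emph{Econometrica} 86.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A} 50.

Buja, A., et al.\ (2019). Models as approximations I. \emph{Statist. Sci.} 34.

Cai, T. T., Low, M. G. and Zhao, L. H. (2007). Trade-offs between global and local risks in nonparametric function estimation. \emph{Bernoulli} 13.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22.

Fang, B. and Guntuboyina, A. (2019). On the risk of convex-constrained least squares estimators under misspecification. \emph{Bernoulli} 25.

Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem. \emph{Z. Angew. Math. Mech.} 21.

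Hable, R. (2012). Asymptotic normality of support vector machine variants and other regularized kernel methods. \emph{J. Multivariate Anal.} 106.

Hudson, A., Carone, M. and Shojaie, A. (2021). Inference on function-valued parameters using a restricted score test. arXiv:2105.06646.

Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer.

Jain, P., Kakade, S. M., Kidambi, R., Netrapalli, P., Pillutla, V. K. and Sidford, A. (2017). A Markov chain theory approach to characterizing the minimax optimality of stochastic gradient descent (for least squares). \emph{FSTTCS}.

Low, M. G. (1997). On nonparametric confidence intervals. \emph{Ann. Statist.} 25.

Maran, D. and Szepesv\'ari, C. (2026). Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967.

Minsker, S. (2017). On some extensions of Bernstein's inequality for self-adjoint operators. \emph{Statist. Probab. Lett.} 127.

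M\'oricz, F. (1976). Moment inequalities and the strong laws of large numbers. \emph{Z. Wahrsch. Verw. Gebiete} 35.

Nesterov, Yu. and Nemirovskii, A. (1994). \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM.

Park, B., Balakrishnan, S. and Wasserman, L. (2023). Robust universal inference. arXiv:2307.04034.

Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.} 30.

Robinson, P. M. (1988). Root-$N$-consistent semiparametric regression. \emph{Econometrica} 56.

Rudi, A., Camoriano, R. and Rosasco, L. (2015). Less is more: Nystr\"om computational regularization. \emph{NeurIPS}.

Takatsu, K. and Kuchibhotla, A. K. (2025). Honest inference for stochastic optimization. arXiv:2501.07772.

Vansteelandt, S. and Dukes, O. (2022). Assumption-lean inference for generalised linear model parameters. \emph{J. R. Stat. Soc. B} 84.

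White, H. (1980). Using least squares to approximate unknown regression functions. \emph{Internat. Econom. Rev.} 21.

Zhang, H., Li, Y., Lu, W. and Lin, Q. (2023). On the optimality of misspecified kernel ridge regression. arXiv:2305.07241.
\par}

\newpage
\section*{Supplementary material}

\subsection*{PART I: Additional technical details}

We write $x\lesssim y$ for $x\le Cy$. The constant depends at most on $\alpha$ in the proofs of Theorems~1 and~2 and Result~1. Elsewhere it may also depend on $\mathcal S$, $Q$ and $\psi$.

\medskip\noindent\textbf{Elementary facts.}
The modulus $\omega$ is nondecreasing, $\omega(t\epsilon)\le t\omega(\epsilon)$ for $t\ge1$, and
\begin{equation}\label{mod}
\|v\|_\Psi\le\omega(\epsilon)\{\|v\|^2+\epsilon^{-2}\ip{v}{\Sigma v}\}^{1/2}.
\end{equation}
For $\|u\|\le1$, the vector $v=B_\lambda u$ satisfies
\begin{equation}\label{bias}
\|v\|\le1,\qquad\ip{v}{\Sigma v}\le\lambda\ip{u}{B_\lambda u}\le\lambda .
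\end{equation}
The vector $b$ is orthogonal to the null space of $\Sigma$. Bessel's inequality gives $\sum_jb_j^2/\kappa_j\le4$, so $J(\lambda)\le1/\lambda$. The function
\[
q(\lambda):=-J'(\lambda)/2=\sum_jb_j^2/(\kappa_j+\lambda)^3
\]
is nonincreasing, with $q(2\lambda)\ge q(\lambda)/8$ and $q(\lambda)\le J(\lambda)/\lambda$.

Let $\mu=\lambda_P+t$ with $t>0$. Since $(\Sigma+\lambda_P)\theta_P=b$, we have $\theta_{\mu,j}=(1-\gamma_j)\theta_{P,j}$ with $\gamma_j:=t/(\kappa_j+\mu)\in[0,1]$. Hence $\|\theta_P\|^2-J(\mu)\ge\sum_j\gamma_j\theta_{P,j}^2$. For $\lambda\in[\lambda_P,\mu]$, the vector $v=\theta_P-\theta_\lambda$ has coordinates $\gamma_j'\theta_{P,j}$ with $0\le\gamma_j'\le\gamma_j$, where $\theta_{\lambda_P}:=\theta_P$. Therefore
\begin{equation}\label{path}
\|v\|\le1,\qquad\ip{v}{\theta_P}\le1-J(\mu),\qquad\ip{v}{\Sigma v}\le t\{1-J(\mu)\}.
\end{equation}

\medskip\noindent\textbf{Three known inequalities.}

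(I) \emph{Maximal inequality} (M\'oricz, 1976, Theorem~1). Let $p>0$ and $\gamma>1$. Suppose that $E|\sum_{j\in I}X_j|^p\le(\sum_{j\in I}s_j)^\gamma$ for every finite interval $I$, where $s_j\ge0$. Then
\[
E\sup_k\Big|\sum_{j\le k}X_j\Big|^p\le C_{p,\gamma}\Big(\sum_js_j\Big)^\gamma .
\]
By Abel summation, the same supremum bounds $|\sum_jw_jX_j|$ for all nonincreasing weights $w_j\in[0,1]$.

(II) \emph{Gebelein's inequality} (Gebelein, 1941). If $(U,V)$ is jointly Gaussian with correlation $\varrho$, then $|\cov\{f(U),g(V)\}|\le|\varrho|\,\mathrm{sd}\{f(U)\}\,\mathrm{sd}\{g(V)\}$.

(III) \emph{Covariance concentration.} If $\widehat\Sigma$ is based on $k$ observations and $\nu>0$, then
\begin{equation}\label{op}
\tfrac12(\Sigma+\lambda)\preceq\widehat\Sigma+\lambda\preceq2(\Sigma+\lambda)\quad\text{for all }\lambda\ge\nu
\end{equation}
with probability at least $1-C\nu^{-1}e^{-ck\nu}$, for universal $C$ and $c$. For $\nu\ge1$ the inequality always holds. For $\nu<1$, it follows from the operator Bernstein inequality of Minsker (2017), applied to
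\[
(\Sigma+\nu)^{-1/2}(\Phi\otimes\Phi-\Sigma)(\Sigma+\nu)^{-1/2}.
\]
This operator has norm at most $1/\nu$, and its second moment has norm at most $1/\nu$ and trace at most $1/\nu^2$. See also Rudi, Camoriano and Rosasco (2015).

\medskip\noindent\textbf{Scaling of the second modulus.}
Definition \eqref{Delta} makes sense with any real $N>0$ in place of $n$.

\begin{lemma}
Let $\Sigma$ be injective, $t\ge1$ and $\|u\|\le1$. If $\ip{u}{B_\lambda u}$ and $\lambda/(\kappa_1+\lambda)$ are both at most $t\tau_N(\lambda)$, then $\|B_\lambda u\|_\Psi\le12t^{3/2}\Delta_N$. In particular, $\Delta_n\le12L^{3/2}\Delta_{Ln}$ for $L\ge1$.
\end{lemma}

\noindent\textbf{Proof of Lemma 2.}
Put $\lambda':=\min(\lambda,\kappa_1)/(4t)$. Then $B_\lambda/(8t)\preceq B_{\lambda'}\preceq B_\lambda$ and
\[
\lambda'/\kappa_1\le\lambda/\{2t(\kappa_1+\lambda)\}\le\tau_N(\lambda)/2.
\]
Fix $\psi\in\Psi$. Let $u'$ be the unit vector with $|u'_j|=|u_j|/\sqrt{2t}$ for $j\ge2$ and with the same signs as $\psi$. Then $|u_1'|\ge|u_1|/\sqrt{2t}$, and
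\[
\ip{u'}{B_{\lambda'}u'}\le\lambda'/\kappa_1+\ip{u}{B_\lambda u}/(2t)\le\tau_N(\lambda)\le\tau_N(\lambda').
\]
Thus $\Delta_N\ge\ip{\psi}{B_{\lambda'}u'}\ge|\ip{\psi}{B_\lambda u}|/(8t\sqrt{2t})$. The last claim follows because $\lambda/(\kappa_1+\lambda)\le\ip{u}{B_\lambda u}$ for unit vectors $u$.

\subsection*{PART II: Proofs of the main results}

\noindent\textbf{Proof of Theorem 1: lower bound.}

All constants in this proof are universal, and $\omega:=\omega(n^{-1/2})$. Consider an honest band whose width is at most $w$ with probability at least $1-\alpha$ under a well-specified $P_*$. Let $P_G$ be a random member of $\mathcal M(Q)$ such that $|\ip{\psi}{\theta_{P_G}-\theta_{P_*}}|>w$ with probability at least $1-\epsilon$. Consider the event that the interval for $\psi$ contains $\ip{\psi}{\theta_{P_*}}$ and has length at most $w$. It has probability at least $1/2$ under $P_*^n$, and at most $1/4+\epsilon$ under the mixture $EP_G^n$. Hence
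\begin{equation}\label{tv}
\mathrm{TV}(P_*^n,EP_G^n)\ge1/4-\epsilon .
\end{equation}

\emph{Step 1: the first modulus.} Let $v$ attain the supremum defining $\omega$. Take $Y\in\{-2,2\}$, with conditional mean $0$ under $P_*$ and $\ip{v}{\Phi}/2$ under a single alternative. Both distributions are well specified. The chi-squared divergence per observation is $\ip{v}{\Sigma v}/16\le1/(16n)$, so Pinsker's inequality gives $\mathrm{TV}\le32^{-1/2}<1/4$. By \eqref{tv}, $w\ge\omega/2$.

\emph{Step 2: choice of a boundary point.} Let $M$ and then $L$ be large constants, fixed below, and put $N:=Ln$. By Step 1 and Lemma~2, it suffices to prove that $w\ge\Delta_N/2-C\omega$ when $\Delta_N>3\omega$. Choose $(u,\lambda)$ admissible for $\Delta_N$ and $\psi\in\Psi$ with $|\ip{\psi}{B_\lambda u}|\ge\Delta_N/2$. Changing the signs of coordinates of $u$ preserves admissibility, so we may assume that $\psi_ju_j\ge0$ for all $j$.

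Write $a:=a(\lambda)$ and $\tau:=a/N$. Since $\ip{\psi}{B_\lambda u}>\sqrt2\,\omega$, inequalities \eqref{mod} and \eqref{bias} force $\lambda\min(1,\tau)>1/n$. That is,
\begin{equation}\label{large}
N\lambda>L,\qquad a\lambda>L .
\end{equation}

\emph{Step 3: an undetectable perturbation.} Let $G_1,G_2,\ldots$ be independent standard normal variables, and set
\[
g(x):=\Big(\frac{M}{Na}\Big)^{1/2}\sum_j\frac{G_jx_j}{\kappa_j+\lambda},\qquad\|x\|\le1 .
\]
This Gaussian process has covariance $\Gamma(x,y)=M(Na)^{-1}\ip{x}{(\Sigma+\lambda)^{-2}y}$. By \eqref{large},
\[
\Gamma(x,x)\le\eta:=M/L^2,\qquad\iint\Gamma^2\,dQ\,dQ=(M/N)^2 .
\]
Under $P_G$, let $Y=\ip{u}{\Phi}+\sign\{g(\Phi)+U\}$, where $U$ is an independent standard normal variable. Let $P_*$ correspond to $g=0$. Then $|Y|\le2$ and $\theta_{P_*}=u$.

Given the features, the vector with entries $g(\Phi_i)+U_i$ has law $N(0,S_1)$ under the mixture, where $S_1=I+[\Gamma(\Phi_i,\Phi_{i'})]$. Let $S_2$ be the diagonal part of $S_1$. Under $N(0,S_2)$ the signs are independent and uniform, as they are under $P_*$. Because $S_1,S_2\succeq I$, the sum of the two Kullback--Leibler divergences between these Gaussian laws is
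\[
\tfrac12\tr\{S_2^{-1}(S_1-S_2)S_1^{-1}(S_1-S_2)\}\le\tfrac12\sum_{i\ne i'}\Gamma(\Phi_i,\Phi_{i'})^2 .
\]
Its expectation is at most $M^2/(2L^2)$. By data processing and Pinsker's inequality, $\mathrm{TV}(P_*^n,EP_G^n)\le M/(2L)$, which is at most $0.05$ for large $L$.

\emph{Step 4: the multiplier exceeds $\lambda$.} Under $P_G$, the regression function is $\ip{u}{x}+f(x)$ with $f=\mathrm{erf}(g/\sqrt2)$. Write $f=c_0g+r$ with $c_0=(2/\pi)^{1/2}$. Both $f$ and $r$ are odd functions of $g$, with $|f|\le|g|$ and $|r|\le|g|^3/6$. By (II),
\begin{equation}\label{cov}
|Ef(x)f(y)|\le|\Gamma(x,y)|,\qquad|Er(x)r(y)|\le\eta^2|\Gamma(x,y)| .
\end{equation}
For $h\in L_2(Q)$, let $b[h]:=\int h(x)x\,dQ(x)$ and $Th:=(\Sigma+\lambda)^{-1}b[h]$. Under $P_G$, we then have $\theta_\lambda=u-B_\lambda u+Tf$. We bound three terms.

First, $\|Tg\|^2=M\tau\sum_jw_jG_j^2$ for nonnegative weights that sum to one. For $t>0$, Chernoff's bound gives
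\[
\Pr\Big(\sum_jw_jG_j^2\le t\Big)\le e^{1/2}\prod_j(1+w_j/t)^{-1/2}\le(et)^{1/2}.
\]
Second, $\|Tr\|^2=(Na/M)\iint\Gamma(x,y)r(x)r(y)\,dQ\,dQ$, so $E\|Tr\|^2\le\eta^2M\tau$ by \eqref{cov}. Hence there is a universal $c_1>0$ such that, once $\eta$ is small enough, $\|Tf\|^2\ge c_1M\tau$ with probability at least $0.98$.

Third, $\ip{u-B_\lambda u}{Tf}=\int f(x)\ip{z}{x}\,dQ(x)$ with $z=\Sigma(\Sigma+\lambda)^{-2}u$. By \eqref{cov}, the Cauchy--Schwarz inequality and \eqref{large}, its second moment is at most
\[
\frac MN\ip{z}{\Sigma z}\le\frac{M}{N\lambda}\ip{u}{B_\lambda u}\le\frac{M\tau^2}{a\lambda}\le M\tau^2 .
\]
Since $\|u-B_\lambda u\|^2\ge1-2\tau$, we conclude that, with probability at least $0.97$,
\[
J(\lambda)\ge1-2\tau+c_1M\tau-20M^{1/2}\tau .
\]
Fix $M$ so that the right side exceeds one. Then fix $L\ge M$ large enough for the requirements above. On this event, $\mu:=\lambda_{P_G}>\lambda$.

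\emph{Step 5: the functional moves.} On the same event,
\[
\theta_{P_G}=u-B_\mu u+y,\qquad y:=(\Sigma+\mu)^{-1}b[f].
\]
We have $\|y\|\le2$, because $\theta_{P_G}$ and $u-B_\mu u$ lie in $\Theta$. Our choice of signs gives $\ip{\psi}{B_\mu u}\ge\ip{\psi}{B_\lambda u}\ge\Delta_N/2$. It remains to bound $\ip{\psi}{y}$, in which $\mu$ is random.

Since $\|B_{1/n}\psi\|\le\omega$, we have $|\ip{B_{1/n}\psi}{y}|\le2\omega$. The remainder is
\[
\ip{\psi-B_{1/n}\psi}{y}=\sum_j\frac{\kappa_j}{\kappa_j+\mu}h_jf_j,\qquad h_j:=\frac{\kappa_j^{1/2}\psi_j}{\kappa_j+1/n},\quad f_j:=\int f(x)\frac{x_j}{\kappa_j^{1/2}}\,dQ(x).
\]
Here $\|h\|^2:=\sum_jh_j^2\le n\omega^2$. The functions $x\mapsto x_j/\kappa_j^{1/2}$ are orthonormal in $L_2(Q)$. So, by \eqref{cov} and Bessel's inequality, $V_{jl}:=Ef_jf_l$ satisfies $\sum_{j,l}V_{jl}^2\le(M/N)^2\le n^{-2}$. Put $s_j:=h_j^2/(n\omega^2)+n^2\sum_lV_{jl}^2$, so that $\sum_js_j\le2$. For every interval $I$,
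\[
E\Big(\sum_{j\in I}h_jf_j\Big)^2\le\Big(\sum_{j\in I}h_j^2\Big)\Big(\sum_{j,l\in I}V_{jl}^2\Big)^{1/2}\le\omega^2\Big(\sum_{j\in I}s_j\Big)^{3/2}.
\]
The weights $\kappa_j/(\kappa_j+\mu)$ are nonincreasing in $j$. By (I), with probability at least $0.99$ the remainder is at most $C\omega$ in absolute value, simultaneously for all $\mu$.

Thus $|\ip{\psi}{\theta_{P_G}-u}|\ge\Delta_N/2-C\omega$ with probability at least $0.95$. If $w$ were smaller than this bound, \eqref{tv} would contradict Step 3.

\bigskip\noindent\textbf{Proof of Theorem 1: upper bound.}

Write $\tau:=\tau_n$. Let $\widehat b_1,\widehat b_2,\widehat b_3$ be the averages of $Y\Phi$ over three disjoint subsamples of size $\lfloor n/3\rfloor$, and let $\xi_i:=\widehat b_i-b$. Then $\cov(\xi_i)\preceq C\Sigma/n$. The formula for the fourth moment of an average, together with $|Y\ip{v}{\Phi}|\le2\|v\|$, gives
\begin{equation}\label{four}
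E\ip{v}{\xi_i}^4\lesssim n^{-2}\ip{v}{(\Sigma+\mu)v}^2\qquad\text{for }\mu\ge1/n .
\end{equation}
Define
\[
\widehat\sigma(\lambda):=n^{-1/2}\|\Sigma^{1/2}(\Sigma+\lambda)^{-2}\widehat b_1\|,\qquad T_n(\lambda):=\ip{\widehat b_1}{(\Sigma+\lambda)^{-2}\widehat b_2}+A_1\{\widehat\sigma(\lambda)+\tau(\lambda)\},
\]
and let $\sigma(\lambda)$ be defined like $\widehat\sigma(\lambda)$, with $b$ in place of $\widehat b_1$. Then $\sigma(\lambda)^2\le q(\lambda)/n$ and $E\{\widehat\sigma(\lambda)-\sigma(\lambda)\}^2\lesssim\tau(\lambda)^2$. Set $\widehat\lambda:=\sup\{\lambda>0:T_n(\lambda)\ge1\}$, with $\sup\emptyset:=0$. This is finite because $T_n$ vanishes at infinity.

\emph{Step 1: $\widehat\lambda$ is not too small.} We have
\begin{equation}\label{dec}
\ip{\widehat b_1}{(\Sigma+\lambda)^{-2}\widehat b_2}-J(\lambda)=\ip{(\Sigma+\lambda)^{-2}b}{\xi_1+\xi_2}+\ip{\xi_1}{(\Sigma+\lambda)^{-2}\xi_2}.
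\end{equation}
The two terms on the right have second moments at most of order $\sigma(\lambda)^2$ and $\tau(\lambda)^2$. If $\lambda_P>0$, then $J(\lambda_P)=1$, and Chebyshev's inequality gives $T_n(\lambda_P)\ge1$ with probability at least $1-\alpha/3$ for a suitable $A_1=A_1(\alpha)$. In all cases, $\widehat\lambda\ge\lambda_P$ with at least this probability.

\emph{Step 2: a uniform bound.} Fix $\mu\ge1/n$. For $\lambda\ge\mu$, the weights $\{(\kappa_j+\mu)/(\kappa_j+\lambda)\}^2$ lie in $[0,1]$ and are nonincreasing in $j$. By \eqref{four}, for every interval $I$,
\[
E\Big\{\sum_{j\in I}\frac{b_j\xi_{i,j}}{(\kappa_j+\mu)^2}\Big\}^4\lesssim\Big\{\frac1n\sum_{j\in I}\frac{b_j^2}{(\kappa_j+\mu)^3}\Big\}^2 .
\]
By (I), the supremum over $\lambda\ge\mu$ of the absolute value of the linear term in \eqref{dec} has expectation $\lesssim\{q(\mu)/n\}^{1/2}$.

We split the quadratic term according to whether $\kappa_j>\mu$. On an interval $I$ of such indices, apply \eqref{four} conditionally on $\xi_2$, then Minkowski's inequality and \eqref{four} again:
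\[
E\Big\{\sum_{j\in I}\frac{\xi_{1,j}\xi_{2,j}}{(\kappa_j+\mu)^2}\Big\}^4\lesssim\frac1{n^2}E\Big\{\sum_{j\in I}\frac{\xi_{2,j}^2}{(\kappa_j+\mu)^3}\Big\}^2\lesssim\Big\{\frac1{n^2}\sum_{j\in I}\frac{\kappa_j^2}{(\kappa_j+\mu)^4}\Big\}^2 .
\]
By (I), the supremum of this part has expectation $\lesssim\tau(\mu)$.

The other part is $S(\lambda):=\sum_{\kappa_j\le\mu}\xi_{1,j}\xi_{2,j}/(\kappa_j+\lambda)^2$. The covariance bound and independence give $ES'(\lambda)^2\lesssim n^{-2}\lambda^{-6}\sum_{\kappa_j\le\mu}\kappa_j^2$. Therefore
\[
E\sup_{\lambda\ge\mu}|S(\lambda)|\le\int_\mu^\infty E|S'(\lambda)|\,d\lambda\lesssim\tau(\mu).
\]
Finally, $J$, $\widehat\sigma$ and $\tau$ are nonincreasing. So there is $A_2=A_2(\alpha)\ge1$, not depending on $\mu$, such that with probability at least $1-\alpha/3$,
\begin{equation}\label{unif}
\sup_{\lambda\ge\mu}T_n(\lambda)\le J(\mu)+A_2\big[\{q(\mu)/n\}^{1/2}+\tau(\mu)\big].
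\end{equation}

\emph{Step 3: $\widehat\lambda$ is not too large.} By continuity and monotonicity, there is $t>0$ such that $\mu:=\lambda_P+t$ satisfies
\begin{equation}\label{root}
1-J(\mu)=4A_2^2\{\tau(t)+1/(nt)\}.
\end{equation}
The left side is at most one, so $\mu\ge t\ge1/n$. Since $q$ is nonincreasing, $1-J(\mu)\ge2tq(\mu)$. Hence
\[
A_2\{q(\mu)/n\}^{1/2}\le tq(\mu)+\frac{A_2^2}{4nt}\le\frac{1-J(\mu)}2+\frac{A_2^2}{4nt}.
\]
Together with \eqref{root}, this shows that the right side of \eqref{unif} is less than one. So $\lambda_P\le\widehat\lambda\le\mu$ with probability at least $1-2\alpha/3$.

\emph{Step 4: the resulting displacement.} On this event, let $v:=\theta_P-\theta_{\widehat\lambda}$. If $\tau(t)\le1/(nt)$, then \eqref{path} and \eqref{root} give $\ip{v}{\Sigma v}\lesssim1/n$, and so $\|v\|_\Psi\lesssim\omega(n^{-1/2})$.

Otherwise $1-J(\mu)\le8A_2^2\tau(t)$. Put $t':=t\kappa_1/(\kappa_1+\lambda_P)\le t$. With $\gamma_j$ as in Part I, we have $\gamma_j\le t'/(\kappa_j+t')$, with equality for $j=1$. Thus $v=B_{t'}u$, where each $u_j$ lies between $0$ and $\theta_{P,j}$. It follows that
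\[
\|u\|\le1,\qquad\ip{u}{B_{t'}u}=\ip{u}{v}\le\ip{\theta_P}{v}\le1-J(\mu).
\]
Since $\gamma_1=\min_j\gamma_j$, we also have $J(\mu)\le(1-\gamma_1)^2$, so $t'/(\kappa_1+t')=\gamma_1\le1-J(\mu)$. As $\tau(t)\le\tau(t')$, Lemma~2 gives $\|v\|_\Psi\lesssim\Delta_n$.

\emph{Step 5: the final estimator.} Let $\nu:=\log(2m)/n$ and $\widehat\theta:=(\Sigma+\widehat\lambda+\nu)^{-1}\widehat b_3$. On the event of Step 3, $\|\theta_{\widehat\lambda}\|\le1$. The vector $\theta_{\widehat\lambda}-\theta_{\widehat\lambda+\nu}=\nu(\Sigma+\widehat\lambda+\nu)^{-1}\theta_{\widehat\lambda}$ then satisfies both $\|\cdot\|\le1$ and $\ip{\cdot}{\Sigma\,\cdot}\le\nu$. By \eqref{mod}, its $\Psi$-seminorm is at most $\sqrt2\,\omega(\nu^{1/2})$.

Given $\widehat\lambda$, the variable $\ip{\psi}{\widehat\theta-\theta_{\widehat\lambda+\nu}}$ is an average of independent centered terms. They have variance at most $4\omega(\nu^{1/2})^2/\nu$ and magnitude at most $4\omega(\nu^{1/2})/\nu$. Bernstein's inequality and a union bound give $\|\widehat\theta-\theta_{\widehat\lambda+\nu}\|_\Psi\lesssim\omega(\nu^{1/2})$ with probability at least $1-\alpha/3$. The band $\ip{\psi}{\widehat\theta}\pm C\{\omega(\nu^{1/2})+\Delta_n\}$ is therefore honest over $\mathcal M(Q)$.

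In the well-specified model $\lambda_P=0$, and Step 5 applies with $\widehat\lambda:=0$. Together with Step 1 of the lower bound, this proves the last assertion of the theorem.

\bigskip\noindent\textbf{Proof of Corollary 1.}

We have $\lambda^2a(\lambda)^2\le\sum_j\min(\kappa_j/\lambda,\lambda/\kappa_j)^2\le3\Lambda$. If $\Lambda<\infty$, then \eqref{mod} and \eqref{bias} give $\Delta_n\le C\Lambda^{1/4}\omega(n^{-1/2})$, which proves (a).

For (b), choose $\lambda_i$ such that $[\lambda_i,2\lambda_i)$ contains $M_i\to\infty$ eigenvalues. Then $\lambda_i\to0$ because $\tr\Sigma\le1$, and $a(\lambda_i)\ge2M_i^{1/2}/(9\lambda_i)$. Fix $j$ with $\psi_j\ne0$, and let $n_i:=\lfloor\kappa_ja(\lambda_i)/\lambda_i\rfloor$. The pair $(e_j,\lambda_i)$ is admissible for $\Delta_{n_i}$. Hence
\[
n_i^{1/2}\Delta_{n_i}\ge n_i^{1/2}|\psi_j|\lambda_i/(\kappa_j+\lambda_i)\gtrsim M_i^{1/4}\to\infty .
\]

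\bigskip\noindent\textbf{Proof of Lemma 1.}

Let $O:=I-(\Sigma+\lambda)/4$, so that $0\preceq O\preceq I-\Sigma/4$. The recursion reads $\vartheta_i-\theta_\lambda=O(\vartheta_{i-1}-\theta_\lambda)+\chi_i/4$, where
\[
\chi_i:=(Y_i-\ip{\vartheta_{i-1}}{\Phi_i})\Phi_i-(b-\Sigma\vartheta_{i-1})
\]
is a martingale difference. Thus $E\vartheta_i=(I-O^i)\theta_\lambda$. The first claim follows with $H_\lambda:=k^{-1}\sum_{i=1}^kO^i$.

Let $\gamma:=4+J(\lambda)$. We show by induction that $\cov(\vartheta_i)\preceq\gamma I$. If this holds at $i-1$, then $E\ip{\vartheta_{i-1}}{x}^2\le J(\lambda)+\gamma$ for every $\|x\|\le1$. Since $Z_i$ is independent of $\vartheta_{i-1}$,
\[
\cov(\chi_i)\preceq E\big\{(Y_i-\ip{\vartheta_{i-1}}{\Phi_i})^2\Phi_i\otimes\Phi_i\big\}\preceq\{8+2J(\lambda)+2\gamma\}\Sigma=4\gamma\Sigma .
\]
Hence $\cov(\vartheta_i)\preceq\gamma O^2+\gamma\Sigma/4\preceq\gamma I$.

Finally, $\bar\theta_\lambda-E\bar\theta_\lambda=k^{-1}\sum_iM_i\chi_i$ with $M_i:=\frac14\sum_{l=0}^{k-i}O^l$. Each $M_i$ is a function of $\Sigma$ with $0\preceq M_i\preceq(\Sigma+\lambda)^{-1}$. The covariance bound follows because the $\chi_i$ are uncorrelated.

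\bigskip\noindent\textbf{Proof of Theorem 2.}

\emph{Step 1: the first subsample.} Let $\nu:=A_0\ell/n$. The quantity $\tr\{\widehat\Sigma(\Sigma+\lambda)^{-1}\}$ is an average of $k$ independent variables in $[0,1/\lambda]$ with mean $D(\lambda)$. By Bernstein's inequality, it differs from $D(\lambda)$ by more than $D(\lambda)/2+1$ with probability at most $2e^{-ck\lambda}$. Sum this bound over $\lambda=2^j\nu$ and use (III). For $A_0$ large, there is an event of probability at least $1-\alpha/4$ on which \eqref{op} holds and
\[
D(\lambda)\le4\{1+\widehat D(\lambda)\},\qquad\widehat D(\lambda)\le3D(\lambda)+2
\]
at every $\lambda=2^j\nu$. On this event,
\begin{equation}\label{lam0}
n\lambda_0\ge\max\{\ell,D(\lambda_0)^{1/2}\},\qquad\rho_n^2/2\le\lambda_0\le2\max(\nu,4\rho_n^2)\lesssim\rho_n^2,
\end{equation}
and $\widehat w$ is within a factor $\sqrt2$ of $A\omega(\lambda_0^{1/2})$. This proves the bound on the width.

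From now on we condition on a first subsample in this event. If $\beta\lambda_0>1/2$, then \eqref{mod} gives $\|\theta_P\|_\Psi\le(1+2\beta)^{1/2}\omega(\lambda_0^{1/2})$, and the band covers when $A$ is large. So suppose that $\beta\lambda_0\le1/2$.

\emph{Step 2: the error of $\widehat J$.} By Lemma~1, the bias of $\widehat J(\lambda)$ is at most $8J(\lambda)/(k\lambda)$ in magnitude. With $V:=\cov(\bar\theta_\lambda)$, its variance equals
\[
2\ip{E\bar\theta_\lambda}{VE\bar\theta_\lambda}+\tr V^2\le C\big[\{1+J(\lambda)\}q(\lambda)/n+\{1+J(\lambda)\}^2a(\lambda)^2/n^2\big].
\]
For $\lambda\ge\lambda_0$, we have $a(\lambda)\le D(\lambda)^{1/2}/\lambda\le n\lambda_0/\lambda$ by \eqref{lam0}. Hence, for $\lambda\in[\lambda_0,3]$ and a universal $C$,
\begin{equation}\label{mse}
E\{\widehat J(\lambda)-J(\lambda)\}^2\le C\big[\{1+J(\lambda)\}^2\lambda_0^2/\lambda^2+\{1+J(\lambda)\}q(\lambda)/n\big].
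\end{equation}

\emph{Step 3: the error of $\widehat\lambda$.} Take $\beta\ge4$. The function $F(\lambda):=J(\lambda)-1+\beta\lambda_0/\lambda$ is strictly decreasing. Its root $\bar\lambda$ lies in $[\beta\lambda_0,3/2]$, because $0\le J(\lambda)\le1/\lambda$. Set
\[
\delta:=\{\lambda_0/|F'(\bar\lambda)|\}^{1/2},\qquad\text{where }|F'(\lambda)|=2q(\lambda)+\beta\lambda_0/\lambda^2 .
\]
Since $\beta\lambda_0/\bar\lambda^2\le|F'(\bar\lambda)|\le2/\bar\lambda$, we have $\lambda_0/\sqrt2\le\delta\le\bar\lambda/\sqrt\beta\le\bar\lambda/2$. Also, $|F'|\ge|F'(\bar\lambda)|/8$ on $(0,2\bar\lambda]$, so $|F(\bar\lambda\pm\delta)|\ge\lambda_0/(8\delta)$.

The distance $|\widehat\lambda-\bar\lambda|$ is at most the measure of the set of $\lambda\in[\lambda_0,3]$ at which $|\widehat J-J|\ge|F|$. By Fubini's theorem and Chebyshev's inequality,
\[
E|\widehat\lambda-\bar\lambda|\le2\delta+\int_{\lambda\in[\lambda_0,3],\ |\lambda-\bar\lambda|>\delta}\frac{E\{\widehat J(\lambda)-J(\lambda)\}^2}{F(\lambda)^2}\,d\lambda .
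\]
Where $J\le2$, the numerator is at most $C\lambda_0|F'|$ by \eqref{mse}. This part of the integral is at most
\[
C\lambda_0\{|F(\bar\lambda-\delta)|^{-1}+|F(\bar\lambda+\delta)|^{-1}\}\le16C\delta .
\]
Where $J>2$, we have $F\ge J/2$, so the integrand is at most $C\{\lambda_0^2/\lambda^2+|J'|/(nJ)\}$. Since $J(\lambda_0)\le1/\lambda_0\le n$, this part is at most $C(\lambda_0+n^{-1}\log n)\le2C\lambda_0$.

Thus $E|\widehat\lambda-\bar\lambda|\le C_1\delta$ for a universal $C_1\ge1$ that does not depend on $\beta$. Choose $\beta:=(8C_1/\alpha)^2$. With probability at least $1-\alpha/4$,
\[
|\widehat\lambda-\bar\lambda|\le\beta^{1/2}\delta/2\le\bar\lambda/2 .
\]

\emph{Step 4: the displacement.} Since $J(\bar\lambda)<1$, we have $\bar\lambda>\lambda_P$. By \eqref{path}, $v:=\theta_P-\theta_{\bar\lambda}$ satisfies $\|v\|\le1$ and $\ip{v}{\Sigma v}\le\bar\lambda\{1-J(\bar\lambda)\}=\beta\lambda_0$. On the event of Step 3, the vector
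\[
v':=\theta_{\bar\lambda}-\theta_{\widehat\lambda}=(\widehat\lambda-\bar\lambda)(\Sigma+\widehat\lambda)^{-1}\theta_{\bar\lambda}
\]
satisfies $\|v'\|\le1$ and $\ip{v'}{\Sigma v'}\le2(\widehat\lambda-\bar\lambda)^2q(\bar\lambda)\le\beta\lambda_0/4$. Hence $J(\widehat\lambda)\le4$, and $\|\theta_P-\theta_{\widehat\lambda}\|_\Psi\lesssim\omega(\lambda_0^{1/2})$ by \eqref{mod}.

\emph{Step 5: the medians.} Since $\lambda_0\le1$, we have $n\ge A_0\ell$. For $A_0$ large, the block size $k'$ therefore satisfies $k'\ge1$ and $k'\lambda_0\gtrsim1$. Condition on $\widehat\lambda$ and apply Lemma~1. The bias $v''=H_{\widehat\lambda}\theta_{\widehat\lambda}$ satisfies $\|v''\|\le2$ and $\ip{v''}{\Sigma v''}\le16/k'$. The variance of $\ip{\psi}{\bar\theta_{\widehat\lambda}}$ is at most $32\,\omega(\lambda_0^{1/2})^2/(k'\lambda_0)$.

Each block thus estimates $\ip{\psi}{\theta_{\widehat\lambda}}$ to within $C\omega(\lambda_0^{1/2})$ with probability at least $3/4$. By Hoeffding's inequality, all $m$ medians do so with probability at least $1-me^{-p/8}\ge1-\alpha/4$. Taking $A$ large completes the proof.

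\bigskip\noindent\textbf{Proof of Theorem 3.}

In the Sobolev setting, $\ip{v}{\Sigma v}$ is equivalent to $\|v\|_{L_2}^2$. The min-max principle and the Fourier basis give $\kappa_j\asymp j^{-2s/d}$. For $\lambda\le1$, it follows that
\[
D(\lambda)\asymp\lambda^{-d/(2s)},\qquad a(\lambda)\asymp\lambda^{-1-d/(4s)}.
\]
For any nonempty set of point evaluations and $\epsilon\le1$, we have $\omega(\epsilon)\asymp\epsilon^{1-d/(2s)}$. The upper bound is the interpolation inequality $\|v\|_\infty\lesssim\|v\|_{L_2}^{1-d/(2s)}\|v\|^{d/(2s)}$. The lower bound is given by a smooth bump with integral zero and width of order $\epsilon^{1/s}$.

(a) The map $x\mapsto K_x$ is H\"older continuous, so its range has a $1/n$-net of polynomial size. For this net, $\rho_n\asymp n^{-2s/(4s+d)}$, and Theorem~2 gives the upper bound. The last assertion of Theorem~1 gives the well-specified bound.

For the lower bound, take $\psi=K_{x_0}$ and $\lambda=cn^{-4s/(4s+d)}$, with $c$ so small that $\tau_n(\lambda)\ge1$. Every unit vector is then admissible, so $\Delta_n\ge\|B_\lambda\psi\|$. The function $h(\lambda):=\ip{\psi}{(\Sigma+\lambda)^{-1}\psi}=\omega(\lambda^{1/2})^2/\lambda$ is convex and of order $\lambda^{-d/(2s)}$. For a large enough constant $T$,
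\[
\|B_\lambda\psi\|^2=-\lambda^2h'(\lambda)\ge\lambda\{h(\lambda)-h(T\lambda)\}/T\gtrsim\lambda^{1-d/(2s)}.
\]
Theorem~1 now gives the claim at $x_0$, and hence for the whole function.

(b) If $\psi_j\ne0$, the pair $(e_j,\lambda)$ with $\lambda=cn^{-4s/(8s+d)}$ is admissible for small $c$. So $\Delta_n\gtrsim\lambda$. Conversely, every admissible $\lambda$ satisfies $\lambda/(\kappa_1+\lambda)\le\tau_n(\lambda)$, which for large $n$ forces $\lambda\lesssim n^{-4s/(8s+d)}$. If $\psi=\Sigma z$, then $\|B_\lambda\psi\|\le\lambda\|z\|$ and $\omega(n^{-1/2})\le n^{-1/2}\|z\|$. Apply Theorem~1.

\bigskip\noindent\textbf{Proof of Theorem 4.}

Let $\psi:=K_{x_0}$ and $\mu:=c_1n^{-2s/(2s+d)}$, and let $c_1,c_2\in(0,1)$ be small constants. Choose $u\in\Theta$ with $\ip{u}{\Sigma u}\le c_2\mu$ and $u(x_0)\gtrsim(c_2\mu)^{1/2-d/(4s)}$. Let $Y=u(X)+\varepsilon$, where $\varepsilon$ is an independent uniform sign.

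Let $\widehat\Sigma$ be computed from all the data, and let $\xi:=n^{-1}\sum_i\varepsilon_i\Phi_i$. By (III), \eqref{op} holds with $\nu=c_2\mu$ with probability tending to one. We condition on features for which it holds.

By \eqref{op} and the min-max principle, $\widehat\Sigma$ has at least of order $\mu^{-d/(2s)}$ eigenvalues in $[\mu,C\mu]$. So $S:=\|(\widehat\Sigma+\mu)^{-1}\xi\|^2$ has mean
\[
n^{-1}\tr\{\widehat\Sigma(\widehat\Sigma+\mu)^{-2}\}\gtrsim n^{-1}\mu^{-1-d/(2s)},
\]
which is at least $5$ for small $c_1$. Its variance is at most $2n^{-2}\tr\{\widehat\Sigma^2(\widehat\Sigma+\mu)^{-4}\}\le2ES/(n\mu)$. Hence $S>4$ with probability tending to one.

In that case $\|(\widehat\Sigma+\mu)^{-1}(\widehat\Sigma u+\xi)\|>1$, so $\theta_n=(\widehat\Sigma+\lambda_n)^{-1}(\widehat\Sigma u+\xi)$ for some $\lambda_n>\mu$. For $\lambda\ge\mu$, we have $\|(\widehat\Sigma+\lambda)^{-1/2}\psi\|\lesssim\lambda^{-d/(4s)}$. Also $\ip{u}{\widehat\Sigma u}\le4c_2\mu$. Therefore
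\[
|\ip{\psi}{(\widehat\Sigma+\lambda_n)^{-1}\widehat\Sigma u}|\lesssim\mu^{-d/(4s)}(c_2\mu)^{1/2}\lesssim c_2^{d/(4s)}u(x_0),
\]
which is at most $u(x_0)/2$ for small $c_2$. For the noise term,
\[
E\sup_{\lambda\ge\mu}|\ip{\psi}{(\widehat\Sigma+\lambda)^{-1}\xi}|\le n^{-1/2}\int_\mu^\infty\|\widehat\Sigma^{1/2}(\widehat\Sigma+\lambda)^{-2}\psi\|\,d\lambda\lesssim n^{-1/2}\mu^{-d/(4s)}.
\]
This is $o\{u(x_0)\}$ because $n\mu\to\infty$. So $u(x_0)-\theta_n(x_0)\ge u(x_0)/4$ with probability tending to one, and $u(x_0)\gtrsim n^{-(2s-d)/(4s+2d)}$.

\bigskip\noindent\textbf{Proof of Result 1.}

Since $\Phi$ and $Y$ have conditional mean zero given $W$,
\[
\widetilde R(\theta)=R_P(\theta)+\tfrac12E\{\delta_Y-\ip{\theta}{\delta}\}^2 .
\]
Let $\widetilde\theta$ be the estimand for $(\widetilde\Phi,\widetilde Y)$, and put $v:=\widetilde\theta-\theta_P$, so that $\|v\|\le2$. By optimality, the derivative of $R_P$ at $\theta_P$ along $v$ is nonnegative, and that of $\widetilde R$ at $\widetilde\theta$ along $v$ is nonpositive. Subtracting gives
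\[
\ip{v}{\widetilde\Sigma v}\le E\big[\{\delta_Y-\ip{\theta_P}{\delta}\}\ip{v}{\delta}\big]\le\widetilde\rho_n\{\ip{v}{\widetilde\Sigma v}+4\widetilde\rho_n^{\,2}\}^{1/2}.
\]
Hence $\ip{v}{\widetilde\Sigma v}\le3\widetilde\rho_n^{\,2}$, and $\|v\|_\Psi\le3\widetilde\omega(\widetilde\rho_n)$ by \eqref{mod}. The proof of Theorem~2 provides an event of probability at least $1-\alpha$ on which the band covers $\widetilde\theta$ and $\widehat w$ is of order $A\widetilde\omega(\widetilde\rho_n)$. Increasing $A$ by a constant absorbs $\|v\|_\Psi$.

\end{document}
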